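# Least Favorable Pairs and Polymatroid Intersection with Nearly Quadratically Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a least favorable pair for two 2-monotone capacities on an $n$-point set can be computed exactly from $O(n^2\log^2 n)$ of their values, by a deterministic strongly polynomial algorithm. The main step is an algorithm with the same bound for polymatroid intersection, that is, for finding an additive measure between a supermodular and a submodular function with arbitrary real values. A linear function can be maximized exactly over such measures with $O(n^2(\log C+\log^2 n))$ evaluations if its coefficients are integers bounded by $C$. For arbitrary real coefficients we give a strongly polynomial algorithm with $O(n^3\log n)$ evaluations. The same bounds hold for optimizing an expectation over all least favorable pairs. The method extends to submodular flows with finite arc bounds.

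**Keywords.** 2-monotone capacities, least favorable pairs, polymatroid intersection, submodular flows, strongly polynomial algorithms.

## 1 Introduction

Huber and Strassen [14] proved that two hypotheses described by 2-monotone capacities have a least favorable pair: two probability measures whose likelihood ratio yields minimax tests at every level. Their proof does not provide an algorithm. On a finite space the pair can be found by linear programming [1], but the program has exponentially many constraints.

Bronevich [4] split the finite problem into two tasks. The first is to find the chain of level sets of the likelihood ratio. The second is to find, on each block of this chain, a probability measure between a 2-monotone and a 2-alternating capacity. The solutions of the second task describe all least favorable pairs. The same structure is known in combinatorial optimization through universal bases of two polymatroids [20]. There the second task is Frank's sandwich problem [8], a form of Edmonds' polymatroid intersection [5].

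A capacity has $2^n$ values, so a basic question is how many of them an algorithm must read. Ene and Nguyen [6] recently showed that a submodular function can be minimized in strongly polynomial time with $O(n^2\log n)$ evaluations. One minimization gives an optimal test for one prior, or decides whether a measure between two capacities exists. The standard reductions use $O(n)$ minimizations to find the chain, and $O(n)$ more to construct the measure one coordinate at a time. This gives $O(n^3\log n)$ evaluations for a least favorable pair. The special case of upper entropy is treated in [23].

One may also want to select a pair by a linear criterion, for example to find the range of the probability of an event over all least favorable pairs. This is weighted polymatroid intersection, a special case of minimum cost submodular flow. Lee, Sidford and Wong [19] solve it by a randomized algorithm with $O(n^2\log(nCU))$ evaluations, when costs and function values are integers bounded by $C$ and $U$. The best published strongly polynomial bound for submodular flow that we know uses $O(n^6\log n)$ submodular minimizations [15]. For intersection, a combination of cost scaling, the rounding method of [10], and [6] would give about $n^4$ evaluations, up to logarithms.

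In this paper we prove the following deterministic bounds for functions with arbitrary real values (Theorems 1 and 2).

| Exact task | Evaluations |
|---|---|
| A measure between two capacities, or a least favorable pair | $O(n^2\log^2 n)$ |
| Optimizing the expectation of an integer function bounded by $C$ | $O(n^2(\log C+\log^2 n))$ |
| Optimizing an arbitrary real linear function | $O(n^3\log n)$ |

The first and third algorithms are strongly polynomial. The number of operations of the second is polynomial in $n$ and $\log C$.

The proof first solves the *weighted dual* problem with a number of evaluations that does not depend on the function values. It then recovers an exact primal solution from only $O(\log n)$ dual problems with small artificial costs.

Several earlier ideas are used. We apply the method of inscribed ellipsoids [17, 21]. The deduction of combinatorial information from a thin search region appears in [19], and the accounting of volume across reductions of dimension in [16]. The artificial costs come from the girth-doubling argument for matchings and matroid intersection [7, 11, 13]. The passage to real costs follows [10, 22].

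## 2 Technical preliminaries

Let $V$ be a set of $N\ge2$ elements. For $x\in\mathbb R^V$ and $S\subseteq V$ write $x(S)=\sum_{e\in S}x_e$. A function $f:2^V\to\mathbb R$ with $f(\varnothing)=0$ is *submodular* if
$$f(S\cup S')+f(S\cap S')\le f(S)+f(S'),$$
and *supermodular* if $-f$ is submodular. The *bases* of a submodular $f$ form the polytope
$$B(f)=\{x\mid x(S)\le f(S)\text{ for all }S,\ x(V)=f(V)\}.$$
A set $S$ is *tight* for $x$ if $x(S)=f(S)$. Put $\hat f(y)=\max_{x\in B(f)}y\cdot x$. We use three standard facts [9].

**(F1)** An ordering $e_1,\dots,e_N$ with initial segments $V_i=\{e_1,\dots,e_i\}$ defines a *greedy base* $a$ by $a_{e_i}=f(V_i)-f(V_{i-1})$. If $y$ is nonincreasing along the ordering, then $\hat f(y)=y\cdot a$. For every base $x$,
$$\hat f(y)-y\cdot x=\int_{\mathbb R}\big[f(\{y\ge s\})-x(\{y\ge s\})\big]\,ds.\tag{1}$$

**(F2)** For the pointwise maximum and minimum, $\hat f(y\vee y')+\hat f(y\wedge y')\le\hat f(y)+\hat f(y')$.

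**(F3)** Let $\Gamma$ be a chain $\varnothing=B_0\subset\dots\subset B_m=V$, with *blocks* $Z_j=B_j\setminus B_{j-1}$. Define
$$f_j(A)=f(A\cup B_{j-1})-f(B_{j-1})\quad(A\subseteq Z_j),\qquad f_\Gamma(S)=\sum_j f_j(S\cap Z_j).$$
These functions are submodular. The polytope $B(f_\Gamma)$ is the product of the $B(f_j)$, and consists of the bases of $f$ for which all $B_j$ are tight. In [4], $f_\Gamma$ is the limit measure of a canonical sequence.

We also use one algorithmic fact [12, 18].

**(F4)** Given a rational polytope by inequalities, together with rational inner and outer balls, one can compute in polynomial time an inscribed ellipsoid with rational center and at least $0.995$ times the largest possible volume.

Set functions are accessed by exact evaluations. An algorithm is *strongly polynomial* if its number of evaluations, arithmetic operations and comparisons is polynomial in $N$, and if on rational data all its numbers have length polynomial in $N$ and the length of the data read.

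A *pass* evaluates $f$ on a sequence of sets that starts at $\varnothing$ or $V$, switches one element in or out at each step, and switches each element at most twice. A greedy base takes one pass. A pass for $f_\Gamma$ needs only $O(N)$ evaluations of $f$, because each switch changes one summand.

## 3 A search procedure with cuts and merges

We first show that two different greedy bases reveal elements that no almost tight set can separate. The scan in the proof is an approximate version of the one in [3].

**Lemma 1.** *Let $a,a'$ be greedy bases of $f$ with known orderings, and let $J\subseteq V$ satisfy $\Delta=|a(J)-a'(J)|>0$. Two passes find an element $j\notin J$ with the following property. Whenever*
$$f(S)-a(S)\le\frac{\Delta}{2N}\quad\text{and}\quad f(S)-a'(S)\le\frac{\Delta}{2N},$$
*the inclusion $J\subseteq S$ implies $j\in S$, and $J\cap S=\varnothing$ implies $j\notin S$.*

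**Proof.** Assume $a'(J)-a(J)=\Delta$. Put $\tau=\Delta/(2N)$, $h=f-a$ and $h'=f-a'$. The function $h$ is nonnegative and submodular, so both $h(A\cup B)$ and $h(A\cap B)$ are at most $h(A)+h(B)$. It vanishes on the initial segments $V_i$ of the ordering of $a$.

Start with $D=V$. For $i=N,\dots,1$, delete $e_i$ from $D$ if $e_i\notin J$ and $h(D\setminus\{e_i\})\le h(D)+\tau$. The final set satisfies $J\subseteq D$ and $h(D)<N\tau$.

We claim that $D\subseteq S$ whenever $J\subseteq S$ and $h(S)\le\tau$. Just before $e_i$ is examined we have $V_i\subseteq D$ and, by induction, $D\setminus V_i\subseteq S$. If $e_i\notin S$, then
$$h(D\setminus\{e_i\})=h\big(D\cap(S\cup V_{i-1})\big)\le h(D)+\tau.$$
Thus $e_i$ is deleted, and the claim follows.

Apply the same scan to $S\mapsto h'(V\setminus S)$, with the ordering of $a'$ reversed, and take the complement of the result. This gives a set $U$ with $U\cap J=\varnothing$ and $h'(U)<N\tau$. It contains every $S$ with $S\cap J=\varnothing$ and $h'(S)\le\tau$.

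Any $j\in D\setminus(J\cup U)$ has the required property. If there were no such element, then $D\cap U=D\setminus J$ and $D\cup U=U\cup J$. Hence
$$h(D)+h'(U)\ge f(D\setminus J)+f(U\cup J)-a(D)-a'(U)\ge a'(J)-a(J)=2N\tau,$$
a contradiction. ∎

Let $\mathbb B$ be the Euclidean unit ball. The *size* of an ellipsoid $z+A\mathbb B$ is $|\det A|$. Let $\delta(K)$ be the largest size of an ellipsoid in a convex body $K$. The next lemma is a version of the inequality in [17, 21].

**Lemma 2.** *Let $E\subseteq K$ be an ellipsoid of size at least $0.99\,\delta(K)$. If the center of $E$ is not interior to a convex body $K'\subseteq K$, then $\delta(K')\le0.96\,\delta(K)$.*

**Proof.** It suffices to prove, for each full-dimensional ellipsoid $E'\subseteq K'$, that
$$\delta(K)^2\ge\tfrac{17}{16}\,\delta(E)\,\delta(E').$$
This inequality is affinely invariant. Choose coordinates in which $E=z+D\mathbb B$ and $E'=-z+D^{-1}\mathbb B$, with $D$ positive and diagonal. Then $\delta(E)\delta(E')=1$.

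The body $K$ contains $\frac12(D+D^{-1})\mathbb B$. This settles the case in which some diagonal entry of $D$ is at least $2$.

Otherwise $E'$ contains the ball of radius $1/2$ about $-z$, so $|z|\ge1/4$. The support function $H$ of $K$ satisfies
$$H(\xi)-z\cdot\xi\ge|D\xi|,\qquad H(\xi)+z\cdot\xi\ge|D^{-1}\xi|.$$
Therefore $H\ge0$ and $H(\xi)^2\ge|\xi|^2+(z\cdot\xi)^2$. So $K$ contains $(I+zz^{\mathsf T})^{1/2}\mathbb B$, whose squared size is at least $17/16$. ∎

A *flat* is a nonempty subset $L\subseteq\mathbb R^k$ defined by equations $p_i-p_j=\text{integer}$. Its *groups* are the connected components of the indices under these equations. Write $\|g\|_L=\sum_G|g(G)|$, where the sum is over the groups. Then $g\cdot p$ is constant on $L$ exactly when $\|g\|_L=0$.

Fix positive integers $R,M$ and an unknown nonempty finite *target* $T\subseteq[-R,R]^k$. A *cut* is an inequality $g\cdot p\le\gamma$ valid on $T$. Its *slack* is $\max_{p\in T}(\gamma-g\cdot p)$. Suppose that two procedures are available.

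- **Query** receives a flat $L\supseteq T$ and a point $\bar p\in L$. It either stops the search, or returns a cut with $g\cdot\bar p\ge\gamma$ and $\|g\|_L>0$.
- **Merge** receives a flat $L\supseteq T$, a group $G$, and two earlier cuts such that $\Delta=|g(G)-g'(G)|>0$ and both slacks are at most $\Delta/M$. It returns a flat $L'$ with $T\subseteq L'\subsetneq L$.

**Proposition 1.** *There is a deterministic search that stops after $O(k\log(2kRM))$ queries and at most $k-1$ merges. The number of its other operations, and the length of each query point, are polynomial in $k$, $\log R$ and $\log M$.*

**Proof.** Put
$$r=\frac1{24k(k+2)M},\qquad\varepsilon=\frac r{1000k}.$$
Start with $L=\mathbb R^k$. Let $K$ be the set of points of $L\cap[-2R,2R]^k$ that satisfy all cuts found so far. If $L$ has $d$ groups, use as coordinates $z\in\mathbb R^d$ the entries $p_i$ with the least index in each group. Then $K\subseteq Q=[-2R,2R]^d$.

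Constraints that are constant on $L$ can be ignored, since they hold on $T$. Write each other constraint, including those of the cube, as
$$\ell_s(z)=\beta_s-\alpha_s\cdot z\ge0,\qquad\|\alpha_s\|_1=1.$$
We have $\beta_s\ge-R$, and constraints with $\beta_s>4R$ can be ignored as well. Using binary search, round the remaining coefficients to multiples of $\varepsilon/(3kR)$. The resulting functions satisfy $|\tilde\ell_s-\ell_s|\le\varepsilon$ on $Q$. This rounding is done afresh from the exact cuts in every iteration.

Compute $\rho=\max_{z\in Q}\min_s\tilde\ell_s(z)$ by linear programming.

*Case 1: $\rho\ge2r$.* A maximizer $z_0$ satisfies $\ell_s(z_0)\ge r$ for all $s$, so $z_0+r\mathbb B\subseteq K$. The rational polytope $\tilde K=\{z\in Q\mid\tilde\ell_s(z)\ge\varepsilon\text{ for all }s\}$ satisfies
$$z_0+(1-2\varepsilon/r)(K-z_0)\subseteq\tilde K\subseteq K.$$
By (F4) we find an ellipsoid in $K$ of size at least $0.99\,\delta(K)$. We query its center.

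*Case 2: $\rho<2r$.* Linear programming duality and Carathéodory's theorem give a probability vector $(\nu_s)$, with at most $k+2$ nonzero entries, such that $\sum_s\nu_s\tilde\ell_s\le\rho$ on $Q$. Thus
$$\sum_s\nu_s\ell_s\le3r\quad\text{on }Q.\tag{2}$$
Call $s$ *heavy* if $\nu_s\ge1/(4(k+2))$. The heavy indices have total weight at least $3/4$. All $\ell_s$ are nonnegative on $T$, so (2) gives
$$\ell_s\le\frac1{2kM}\quad\text{on }T\text{ for each heavy }s.\tag{3}$$
A cube constraint has $\ell_s\ge R$ on $T$. Hence all heavy constraints are cuts.

Moving each coordinate of a point of $T$ by $\pm1$ keeps it in $Q$. So (2) also gives $\|\sum_s\nu_s\alpha_s\|_1\le3r$. The weighted average of the heavy $\alpha_s$ therefore has norm at most $(1/4+3r)/(3/4)<1/2$.

Let $g$ be the normal of a heavy cut for which $W=\|g\|_L$ is largest, and put $\xi_G=\operatorname{sign}g(G)$. By the bound on the average, some heavy cut has a normal $g'$ with
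$$\sum_G\xi_Gg'(G)\le\tfrac12\|g'\|_L\le W/2.$$
Hence $\|g-g'\|_L\ge W/2$, and some group has $\Delta=|g(G)-g'(G)|\ge W/(2k)$. By (3), both slacks are at most $W/(2kM)\le\Delta/M$. We call Merge.

*The number of steps.* Each merge lowers $d$, so there are at most $k-1$ merges. At each query, $\Phi=\ln(\delta(K)/r^d)$ is nonnegative. Initially $\Phi=k\ln(2R/r)$. If no merge occurs between two consecutive queries, Lemma 2 shows that $\Phi$ decreases by at least $0.04$.

Otherwise let $K$ and $K'$, of dimensions $d>d'$, be the bodies at the two queries. As subsets of $\mathbb R^k$ they satisfy $K'\subseteq K$, and the coordinates of $K'$ are among those of $K$. Take a largest ellipsoid in $K'$, and the ball of radius $r$ about $z_0$ in the other $d-d'$ coordinates. Their Minkowski combination with weights $1-1/k$ and $1/k$ lies in $K$. It contains an ellipsoid with a block triangular matrix, which gives
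$$\delta(K)\ge(1-1/k)^{d'}(r/k)^{d-d'}\delta(K').$$
Thus $\Phi$ increases by at most $1+(d-d')\ln k$. The total increase is at most $k(1+\ln k)$, and the bound on the number of queries follows.

All linear programs and ellipsoids are computed from rounded data of polynomial length. This proves the remaining assertions. ∎

## 4 Additive measures between two set functions

Let $f$ be submodular with $f(V)=0$, and let $V$ be partitioned into $k\ge2$ nonempty *classes*. A base $x$ is *balanced* if $x(I)=0$ for every class $I$. Denote the polytope of balanced bases by $\mathcal B(f)$. The sandwich problem and submodular flows will both be special cases.

For a vector $p$ indexed by classes and a cost $c\in\mathbb R^V$, write $c+p$ for the vector with entries $c_e+p_I$, $e\in I$.

We begin with feasibility. The next bound is that of [6], and we claim no novelty for it. The short proof keeps the paper self-contained.

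**Proposition 2.** *With $O(k\log N)$ passes one can either establish that $\mathcal B(f)\ne\varnothing$, or find a union of classes $S$ with $f(S)<0$.*

**Proof.** By separation, $\mathcal B(f)$ is empty exactly when $\hat f(0+p)<0$ for some $p$. By (F1), this means that $f$ is negative on some union of classes. Let $S^*$ minimize $f$ over these unions. Apply Proposition 1 with its indicator vector as the target, $R=1$ and $M=2N$. All equations of the flats will have the form $p_I=p_{I'}$.

To query $\bar p$, list the groups in nonincreasing order of $\bar p$, list their elements accordingly, and compute the greedy base $a$. Stop if an initial union of groups has negative value. Otherwise put $g_I=a(I)$. Summation by parts gives $g\cdot\bar p\ge0$. Also $a(S^*)\le f(S^*)\le0$, so $g\cdot p\le0$ is a cut with slack at least $f(S^*)-a(S^*)$. If $\|g\|_L=0$, then $f(S^*)\ge a(S^*)=0$ and we stop with feasibility. Otherwise return the cut.

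To merge, apply Lemma 1 with $J$ the union of the classes in $G$. It gives an element outside $J$ on the same side of $S^*$ as $J$. Join its group to $G$. ∎

From now on assume $\mathcal B(f)\ne\varnothing$. Linear programming duality gives
$$\max_{x\in\mathcal B(f)}c\cdot x=\min_p\hat f(c+p).\tag{4}$$
If $p$ attains the minimum, we call $y=c+p$ an *optimal dual* for $c$. By (1), a balanced base is optimal exactly when all sets $\{y\ge s\}$ are tight for it.

The same applies to $f_\Gamma$ whenever $\mathcal B(f_\Gamma)\ne\varnothing$. Let $\Gamma[y]$ be the chain obtained by inserting all sets $B_{j-1}\cup(Z_j\cap\{y\ge s\})$ into $\Gamma$. For an optimal dual $y$ of $f_\Gamma$ and $c$, (F3) gives
$$\mathcal B(f_{\Gamma[y]})=\operatorname*{argmax}_{x\in\mathcal B(f_\Gamma)}c\cdot x.\tag{5}$$

**Proposition 3.** *If $c$ is integer and $\|c\|_\infty\le C$ for a positive integer $C$, an optimal dual can be found with $O(k\log(NC))$ passes.*

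**Proof.** The function $F(p)=\hat f(c+p)$ is bounded below and is unchanged by adding a constant to $p$. By (F1), it is affine on each cell of the arrangement of hyperplanes
$$p_I-p_{I'}=c_{e'}-c_e,\qquad e\in I,\ e'\in I',\ I\ne I'.$$
After one coordinate is fixed at zero, the cells contain no lines. The minimum is therefore attained at a vertex $p^*$, determined by a spanning tree of these equations. This point is integer, and $\|p^*\|_\infty\le2kC$.

Put $y^*=c+p^*$. Apply Proposition 1 with $T=\{p^*\}$, $R=2kC$ and $M=2N^2$.

*Query.* Compute a greedy base $a$ maximizing $(c+\bar p)\cdot a$, and put $g_I=a(I)$. For each set $S=\{y^*\ge s\}$,
$$g\cdot(\bar p-p^*)=F(\bar p)-a\cdot y^*\ge\hat f(y^*)-a\cdot y^*\ge f(S)-a(S)\ge0.\tag{6}$$
The middle inequality follows from (1), because $y^*$ is integer. If $\|g\|_L=0$, the left side vanishes. Then $F(\bar p)=F(p^*)$ and we stop. Otherwise return the cut $g\cdot p\le g\cdot\bar p$.

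*Merge.* For elements $e,e'$ in the classes of $G$, the flat determines $y^*_e-y^*_{e'}$. Partition these elements according to the value of $y^*$. Some part $J$ satisfies $|a(J)-a'(J)|\ge\Delta/N$, where $a,a'$ are the bases of the two cuts.

Let $s$ be the value of $y^*$ on $J$. By (6) and the choice of $M$, both $\{y^*\ge s\}$ and $\{y^*>s\}$ satisfy the hypotheses of Lemma 1. The lemma yields $j\notin J$ with $y^*_j=s$. By the definition of $J$, the class of $j$ is not in $G$. For any $e\in J$, the equality $y^*_j=y^*_e$ is thus a new integer equation satisfied by $p^*$. Add it to the flat. ∎

To recover a base, we associate with a chain $\Gamma$ a bipartite multigraph $H_\Gamma$. Its vertices are the classes and the blocks. Each $e\in V$ is an edge joining its class to its block.

The *circulation* of $c$ on a cycle $e_1,\dots,e_{2l}$ is $c_{e_1}-c_{e_2}+\dots-c_{e_{2l}}$, defined up to sign. It does not change when a constant is added to $c$ on a class or on a block. The following counting argument is the one used in [7].

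**Lemma 3.** *Let $\lambda\in\{1,2,4,\dots\}$, and suppose that $H_\Gamma$ has no cycle of length at most $\lambda$. In polynomial time one can find an integer cost $c$, with $0\le c_e\le(2N)^4$, whose circulation is nonzero on every cycle of length at most $2\lambda$.*

**Proof.** For $\lambda=1$ these cycles are the pairs of parallel edges. For $\lambda\ge2$, two vertices are joined by at most one path of length at most $\lambda/2$. A cycle of length at most $2\lambda$ splits into four such paths, so it is determined by four vertices. In both cases there are at most $(2N)^4$ cycles, and they can be listed in polynomial time.

Assign costs to the edges one at a time. Each listed cycle forbids one value for the last of its edges to be assigned. Hence a value in the stated range is always available. ∎

**Proposition 4.** *Given a chain $\Gamma$ with $\mathcal B(f_\Gamma)\ne\varnothing$, a vertex of $\mathcal B(f_\Gamma)$ can be found with $O(k\log k\log N)$ passes.*

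**Proof.** Suppose that $H_\Gamma$ has no cycle of length at most $\lambda$. Initially this holds for $\lambda=1$. Choose $c$ by Lemma 3, and find an optimal dual $y=c+p$ for $f_\Gamma$ by Proposition 3. By (5), $\mathcal B(f_{\Gamma[y]})$ is a nonempty face of $\mathcal B(f_\Gamma)$.

We claim that $H_{\Gamma[y]}$ has no cycle of length at most $2\lambda$. The edges of such a cycle would form a closed trail in $H_\Gamma$. This trail is a single cycle, since otherwise it would contain a cycle of length at most $\lambda$. So $c$ has nonzero circulation on it. But $y$ is constant on the blocks of $\Gamma[y]$, and $y-c$ is constant on classes. The circulation of $c$ is therefore zero, a contradiction.

Replace $\Gamma$ by $\Gamma[y]$, double $\lambda$, and repeat. A cycle has at most $2k$ edges, so after $O(\log k)$ rounds $H_\Gamma$ is a forest. Every point of $\mathcal B(f_\Gamma)$ satisfies
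$$x(I)=0,\qquad x(Z_j)=f(B_j)-f(B_{j-1}).$$
These equations prescribe the sum of the edge values at each vertex of the forest. Removing leaves one at a time determines $x$ uniquely. Since the face is nonempty, it consists of this point. ∎

For real costs we need a proximity property of the type used in [10, 22].

**Lemma 4.** *Let $\|c-c'\|_\infty\le1$, and let $y'$ be an optimal dual for $c'$. Then $c$ has an optimal dual $y$ with*
$$\max(y-y')-\min(y-y')\le2k.$$

**Proof.** Write $y'=c'+p'$. Choose an optimal dual $y=c+p$ with $p$ closest to $p'$ in the Euclidean norm. The entries of $p-p'$ sum to zero, since adding a constant preserves optimality. It suffices to show that consecutive values of $p-p'$ differ by at most $2$.

Suppose there is a larger gap, and let $S$ be the union of the classes above it. After adding a constant to $y'$, we have $y>y'$ on $S$ and $y<y'$ outside $S$. Put $y''=y\wedge y'$, and let $\eta>0$ be small. Apply (F2) to the pairs $(y',\,y''+\eta1_S)$ and $(y,\,y''+\eta1_V)$. Since $\hat f$ is unchanged by adding constants, we obtain
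$$\hat f(y'+\eta1_S)+\hat f(y'')\le\hat f(y')+\hat f(y''+\eta1_S),$$
$$\hat f(y-\eta1_S)+\hat f(y''+\eta1_S)\le\hat f(y)+\hat f(y'').$$
Adding these inequalities and using the optimality of $y'$ shows that $y-\eta1_S$ is optimal for $c$. The entries of $p-p'$ above the gap have positive sum. Lowering them by a small $\eta$ brings $p$ closer to $p'$, a contradiction. ∎

**Proposition 5.** *For any real $c$, an optimal vertex of $\mathcal B(f)$ can be found in strongly polynomial time with $O(Nk\log N)$ passes.*

**Proof.** Maintain a chain $\Gamma$, initially $\{\varnothing,V\}$, such that $\mathcal B(f_\Gamma)$ contains all optimal bases.

Add constants to $c$ on classes and blocks so that the resulting cost $\tilde c$ vanishes on a spanning forest of $H_\Gamma$. This changes the objective on $\mathcal B(f_\Gamma)$ only by a constant. If $\tilde c=0$, finish by Proposition 4.

Otherwise scale $\tilde c$ by a positive factor so that $\|\tilde c\|_\infty=2N^3$, and round its entries down to obtain $c'$. Find an optimal dual $y'$ for $f_\Gamma$ and $c'$ by Proposition 3.

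An edge with $|\tilde c_e|=2N^3$ closes a cycle with the forest. On this cycle $y'$ has circulation $\pm2N^3$. Pairing its edges by blocks, we find a block $Z_j$ on which $y'$ varies by at least $2N^2$. Two consecutive values of $y'$ on this block therefore differ by more than $2N\ge2k$. Let $A$ be the part of $Z_j$ above this gap.

By Lemma 4, some optimal dual for $\tilde c$ is larger at every element of $A$ than at every element of $Z_j\setminus A$. By (5), $B_{j-1}\cup A$ is tight for every optimal base. Insert this set into $\Gamma$ and repeat.

There are fewer than $N$ insertions, each taking $O(k\log N)$ passes. Each $\tilde c$ is computed from the original $c$, and rounding is done by binary search. The algorithm is therefore strongly polynomial. ∎

**Theorem 1.** *Let $v$ be submodular and $u$ supermodular on a set $X$ of $n\ge2$ points, with real values and $v(X)=u(X)$. Put*
$$\mathcal S=\{P\in\mathbb R^X\mid u(A)\le P(A)\le v(A)\text{ for all }A\subseteq X\}.$$
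*There are deterministic algorithms for the following tasks.*

*a) Find a vertex of $\mathcal S$, or a set $A$ with $u(A)>v(A)$, with $O(n^2\log^2 n)$ evaluations.*

*b) If $\mathcal S\ne\varnothing$ and $c$ is integer with $\|c\|_\infty\le C$, $C\ge1$, compute $\max_{\mathcal S}c\cdot P$ with $O(n^2\log(nC))$ evaluations, and an optimal vertex with $O(n^2\log^2 n)$ further evaluations.*

*c) If $\mathcal S\ne\varnothing$ and $c$ is real, find an optimal vertex with $O(n^3\log n)$ evaluations.*

*The algorithms in a) and c) are strongly polynomial. The number of operations in b) is polynomial in $n$ and $\log C$.*

**Proof.** Take $V=X\times\{0,1\}$, with the two copies of each point forming a class. Define
$$f\big((A\times\{0\})\cup(A'\times\{1\})\big)=v(A)-u(A').$$
The balanced bases are exactly the vectors $(P,-P)$ with $P\in\mathcal S$. Put the cost on the first copy. We have $k=n$ and $N=2n$, and a pass takes $O(n)$ evaluations.

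Part a) follows from Propositions 2 and 4. Part b) follows from Proposition 3, equations (4) and (5), and Proposition 4. Part c) is Proposition 5.

In a) and c), every use of Proposition 1 has $R$ and $M$ polynomial in $n$. Each cut is computed directly from function values and a query point of polynomial length. So the numbers do not grow from one iteration to the next. ∎

**Remark 1.** Theorem 1 covers the common bases of any two submodular functions $v,v'$ with equal total, by taking $u(A)=v'(X)-v'(X\setminus A)$. It also covers the common independent vectors of two polymatroids. Add one point, and give both rank functions the value zero on all sets containing it. The bases then correspond to the independent vectors.

**Corollary 1.** *Consider a digraph with $n\ge2$ nodes, $m$ arcs and finite real arc bounds $l\le l'$. Let $f_0$ be a submodular function on the nodes, equal to zero on the whole node set. A submodular flow is a vector $\varphi$ with $l\le\varphi\le l'$ whose vector of net outflows belongs to $B(f_0)$. Put $N=n+2m$.*

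*A flow can be found, or shown not to exist, with $O(n^2\log n\log N)$ evaluations of $f_0$. A minimum cost flow takes $O(n^2(\log C+\log n\log N))$ evaluations for integer costs bounded by $C$, and $O(Nn^2\log N)$ evaluations for real costs. The first and last algorithms are strongly polynomial.*

**Proof.** Let $V$ consist of the nodes and two elements $e^+,e^-$ for each arc $e$. Put $e^+$ in the class of its head and $e^-$ in the class of its tail. Let $f$ be the direct sum of $f_0$ and the functions
$$f_e(\{e^+\})=l'_e,\qquad f_e(\{e^-\})=-l_e,\qquad f_e(\{e^+,e^-\})=0.$$
Balanced bases correspond to flows through $\varphi_e=x_{e^+}$. A chain has at most $n+1$ different intersections with the node set, and switching an arc element does not change the argument of $f_0$. Hence a pass for $f_\Gamma$ takes $O(n)$ evaluations of $f_0$. Apply Propositions 2–5 with $k=n$. ∎

## 5 Construction of least favorable pairs

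Let $\mu_0,\mu_1$ be 2-monotone capacities on $X$, that is, increasing supermodular functions with $\mu_i(\varnothing)=0$ and $\mu_i(X)=1$. The core of $\mu_i$ is the set of probability measures $P\ge\mu_i$. Put
$$v(A)=1-\mu_0(X\setminus A),\qquad u=\mu_1,\qquad F_t=(1-t)v-tu.$$
Then $\operatorname{core}(\mu_0)=B(v)$ and $\operatorname{core}(\mu_1)=-B(-u)$. The minimax probability of error for prior probabilities $1-t$ and $t$ is $t+\min F_t$.

A pair $(P_0,P_1)$ from the two cores is *least favorable* if
$$\min_A\big[(1-t)P_0(A)-tP_1(A)\big]=\min_AF_t(A)\quad\text{for all }t\in[0,1].\tag{7}$$
Such a pair exists [14], [4, Proposition 4].

Call $\theta:X\to[0,1]$ a *threshold function* if both $\{\theta<t\}$ and $\{\theta\le t\}$ minimize $F_t$ for every $t\in[0,1]$. The next lemma restates the description in [4] in the form that we need.

**Lemma 5.** *A threshold function exists. Let $\theta$ be one, with values $t_1<\dots<t_m$, and put $B_0=\varnothing$, $B_j=\{\theta\le t_j\}$ and $Z_j=B_j\setminus B_{j-1}$. A pair from the two cores is least favorable if and only if, for all $j$,*
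$$P_0(B_j)=v(B_j),\quad P_1(B_j)=u(B_j),\quad(1-t_j)P_0=t_jP_1\text{ on }Z_j.\tag{8}$$

**Proof.** If $t\le s$, and $A,B$ minimize $F_t,F_s$ respectively, then $A\cap B$ minimizes $F_t$ [4, Proposition 1]. Thus $F_t$ has a least minimizer $A_t$, which increases with $t$.

Put $\theta^*(\omega)=\inf\{t\mid\omega\in A_t\}$, with $\inf\varnothing=1$. Then $A_t=\{\theta^*<t\}$ whenever $t$ is not a value of $\theta^*$. One-sided limits in $t$ show that $\theta^*$ is a threshold function. At the endpoints we also use that $\varnothing$ minimizes $F_0$ and $X$ minimizes $F_1$.

Assume (7). The additive function $(1-t)P_0-tP_1$ is at most $F_t$. So every minimizer of $F_t$ minimizes this additive function, with the same value. For $j<m$, taking $t\in(t_j,t_{j+1})$ gives the first two equalities in (8); for $j=m$ they are trivial. At $t=t_j$, both $B_{j-1}$ and $B_j$ minimize the additive function. It therefore vanishes at each point of $Z_j$.

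Conversely, (8) gives $(1-t)P_0-tP_1=(\theta-t)(P_0+P_1)$ pointwise. This additive function is minimized by $\{\theta<t\}$, where it equals $F_t$. ∎

In particular, the likelihood ratio $P_0/P_1$ equals $\theta/(1-\theta)$ wherever $P_0+P_1>0$. We find $\theta$ by combining Proposition 1 with the greatest convex minorant construction from isotonic regression [2].

**Proposition 6.** *A threshold function can be computed in strongly polynomial time with $O(n^2\log n)$ evaluations.*

**Proof.** Fix a threshold function $\theta^*$. Let $T$ consist of the indicator vectors of all sets $\{\theta^*<t\}$ and $\{\theta^*\le t\}$. Apply Proposition 1 with $k=n$, $R=1$ and $M=4n+20$. The flats will have equations $p_\omega=p_{\omega'}$ only, so $\theta^*$ is constant on each group.

*Query.* List the groups in nonincreasing order of $\bar p$, and list their elements accordingly. Let $a$ and $-b$ be the greedy bases of $v$ and $-u$. Then $a,b\ge0$. Put $w=a+b$.

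Take the greatest convex minorant of the points $(w(D),a(D))$, where $D$ runs through the initial unions of groups. Define $\theta$ on each group as the slope over the corresponding interval. A group of weight zero receives the value of the nearest preceding group of positive weight, or of the first such group if none precedes it. Then $\theta$ is nondecreasing along the ordering and takes values in $[0,1]$.

Put $g_\omega=a_\omega-\theta(\omega)w_\omega$. By construction, $g(D)\ge0$ for all initial unions of groups. Equality holds for $D=\{\theta<t\}$ and $D=\{\theta\le t\}$, and in particular for $X$. Summation by parts gives $g\cdot\bar p\ge0$. For these two sets $D$ we also have
$$F_t(D)=-\sum_\omega(t-\theta(\omega))^+w_\omega.$$
Let $h_0=v-a$ and $h_1=b-u$, which are nonnegative. Since $F_t=(1-t)h_0+th_1+a-tw$, every set $S$ satisfies
$$\begin{aligned}F_t(S)-F_t(D)-g(S)={}&(1-t)h_0(S)+th_1(S)\\&+\sum_{\omega\in S}(\theta(\omega)-t)^+w_\omega+\sum_{\omega\notin S}(t-\theta(\omega))^+w_\omega.\end{aligned}\tag{9}$$
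If $S$ minimizes $F_t$, the right side is at most $-g(S)$. Hence $g\cdot p\le0$ is a cut.

If $\|g\|_L=0$, then $g(S)=0$ for $S=\{\theta^*<t\}$, and (9) gives $F_t(D)\le F_t(S)$ for all $t$. In this case $\theta$ is a threshold function and we stop. Otherwise return the cut.

*Merge.* Mark the data of the second cut by primes, and put $\tau=\Delta/M$. Let $t$ be the unknown value of $\theta^*$ on $G$. The set $S^+=\{\theta^*\le t\}$ contains $G$, and $S^-=\{\theta^*<t\}$ is disjoint from $G$. For both sets and both cuts, the right side of (9) is at most $\tau$. Therefore the function
$$\psi(s)=\sum_{\omega\in G}\big(|\theta(\omega)-s|\,w_\omega+|\theta'(\omega)-s|\,w'_\omega\big)$$
satisfies $\psi(t)\le4\tau$. Compute a minimizer $s\in[0,1]$ of $\psi$, which is a weighted median. Then $\psi(s)\le4\tau$ and
$$|s-t|\,\big(w(G)+w'(G)\big)\le8\tau.\tag{10}$$
Put $\Delta_0=|a(G)-a'(G)|$ and $\Delta_1=|b(G)-b'(G)|$. Both are at most $w(G)+w'(G)$. The definition of $g$ and $g'$ gives
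$$\Delta\le(1-s)\Delta_0+s\Delta_1+4\tau.$$

If $(1-s)\Delta_0\ge s\Delta_1$, then by (10)
$$(1-t)\Delta_0\ge\Delta/2-10\tau=2n\tau>0.$$
Now (9) bounds $h_0(S^\pm)$ and $h_0'(S^\pm)$ by $\tau/(1-t)\le\Delta_0/(2n)$. Lemma 1, applied to $v$ and $J=G$, yields $j\notin G$ in $S^+\setminus S^-$.

In the other case we get $t\Delta_1\ge2n\tau$ in the same way, and apply Lemma 1 to $-u$. In both cases $\theta^*(j)=t$, and we join the group of $j$ to $G$.

Each query and each merge takes $O(n)$ evaluations, so the bound follows from Proposition 1. ∎

**Theorem 2.** *Let $\mu_0,\mu_1$ be 2-monotone capacities on $n\ge2$ points. There are deterministic algorithms that compute exactly:*

*a) an extreme least favorable pair, with $O(n^2\log^2 n)$ evaluations;*

*b) a least favorable pair maximizing $c\cdot P_i$, for a given $i\in\{0,1\}$ and integer $c$ with $\|c\|_\infty\le C$, $C\ge1$, with $O(n^2(\log C+\log^2 n))$ evaluations;*

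*c) a least favorable pair maximizing $c_0\cdot P_0+c_1\cdot P_1$, for arbitrary real vectors $c_0,c_1$, with $O(n^3\log n)$ evaluations.*

*The algorithms in a) and c) are strongly polynomial. The number of operations in b) is polynomial in $n$ and $\log C$.*

**Proof.** Compute a threshold function by Proposition 6, and form the functions $v_j,u_j$ of its chain as in (F3). By Lemma 5, the set of least favorable pairs is a product over the blocks. On $Z_j$ the conditions are
$$P_0\in B(v_j),\qquad-P_1\in B(-u_j),\qquad(1-t_j)P_0=t_jP_1.$$

If $t_j=0$, then $v(B_j)=0$, so $v_j=0$. If $t_j=1$, then $u(B_{j-1})=1$, so $u_j=0$. In these cases the last condition is automatic, and one greedy base solves the problem on the block.

If $0<t_j<1$, the vector $P=(1-t_j)P_0=t_jP_1$ ranges over the nonempty set
$$t_ju_j\le P\le(1-t_j)v_j.$$
The two bounds agree on $Z_j$, because $F_{t_j}(B_j)=F_{t_j}(B_{j-1})$. A singleton block needs no search. On the other blocks apply Theorem 1.

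In b), the objective on a block is a positive multiple of $c\cdot P$, so the integer cost $c$ can be used. In c), use the cost $c_0/(1-t_j)+c_1/t_j$. Summing the bounds over the blocks, whose sizes add up to $n$, completes the proof. ∎

**Example 1.** For the capacities on four points in [4, Example 1], the threshold function is
$$\theta=(1/16,\ 7/10,\ 7/17,\ 7/10).$$
The only nonsingleton block is $Z=\{\omega_2,\omega_4\}$. On it, $P=0.3P_0=0.7P_1$ has total mass $0.21$, and $0\le P(\omega_2)\le0.045$.

Start Proposition 4 from the chain with blocks $Z\times\{0\}$ and $Z\times\{1\}$. Its graph is a cycle of length four. Give $(\omega_2,0)$ cost one and the other elements cost zero. Then $y=c$ is an optimal dual. It splits the first block and turns the cycle into a path. The equations on this path give $P(\omega_2)=0.045$ and $P(\omega_4)=0.165$. The resulting extreme pair is
$$P_0=(0.02,\ 0.15,\ 0.28,\ 0.55),\qquad P_1=(0.3,\ 45/700,\ 0.4,\ 165/700).$$

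## 6 Concluding remarks

On a finite space, a pair that is least favorable for all priors can be constructed with only a logarithmic factor more evaluations than the algorithm of [6] uses to find one optimal test. The same holds for polymatroid intersection, including the weighted problem with polynomially bounded integer costs.

Three questions are not settled here. For arbitrary real costs our bound is $O(n^3\log n)$, and we do not know whether a nearly quadratic bound is possible. We prove no matching lower bound for any of the tasks. Finally, the number of arithmetic operations is polynomial but has not been optimized. It would be useful to bring it close to the nearly cubic bound that [6] obtains for minimization.
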